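# Bayesian Network Structure Learning Is Tractable When the Optimal Networks Have No V-Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian network structure learning is NP-hard, and it remains so under most restrictions on the network to be returned. We impose no such restriction and ask how the complexity depends on the shape of the optimum. For arbitrary, explicitly listed local scores, we show that an optimal network can be found in polynomial time whenever no optimal network has a v-structure, regardless of tree-width. The same holds if all optimal networks have bounded node scanwidth. This covers bounded tree-depth and, for bounded parent set size, a bounded number of v-structures. In contrast, the problem is NP-hard when all optimal networks have tree-width at most 2. For bounded parent set size, we classify in this setting all computable parameters of the moralised graph that are monotone under subgraphs and stable under splitting variables. Finally, without an assumption on the optimum, it is NP-hard to find any network that scores as well as the best one without v-structures.

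## 1 Introduction

A *Bayesian network* describes a joint distribution by means of a directed acyclic graph. In score-based *structure learning*, each node has a score for each of its candidate parent sets, and we look for the acyclic choice with the highest total. This problem is NP-hard [6].

The usual response is to search within a class of simple networks. This works for trees [8], but the problem stays NP-hard for polytrees [9] and for tree-width 2 [18], even among decomposable models [26]. Korhonen and Parviainen [19] found a rare exception, the networks of bounded vertex cover number. Their algorithm has since been improved [15] and extended to bounded dissociation number [14], and polytrees within a bounded number of arcs of a branching are also tractable [13]. However, requiring components of at most three nodes already makes learning NP-hard [14]. Korhonen and Parviainen asked for a classification of graph parameters by the complexity of learning, and for a parameter that gives fixed-parameter tractability when parent sets are bounded.

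In several of these hardness results the unrestricted optimum is trivial to find, and the difficulty is created by the constraint. They therefore leave a basic question open: *if the best of all networks is simple, can we find it efficiently?*

### 1.1 Structure Learning with a Simple Optimum

We study unrestricted structure learning under a *promise* that all optimal networks have some property. Nothing else is assumed about the scores, and the competing networks may be arbitrarily complicated.

**Results: algorithms.** Our main result is a polynomial-time algorithm under the promise that no optimal network has a v-structure, that is, that the optimal networks are decomposable models (Theorem 6 and Corollary 7). The degree of the polynomial does not depend on the tree-width or the parent set size. Markov equivalent networks have the same v-structures [28], so the promise holds whenever there is a single optimal equivalence class and it is decomposable.

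The algorithm also applies when the optimal networks can be made free of v-structures by adding arcs while keeping at most $w$ parents per node. The least such $w$ is the *node scanwidth*, and the running time is $n^{O(w)}$ times a polynomial in the input size. Node scanwidth is bounded for trees, for bounded vertex cover number and for bounded tree-depth. It is an upper bound on tree-width, so inference is tractable as well.

**Results: classification and limits.** A promise of tree-width at most 2 leaves learning NP-hard (Theorem 8). For bounded parent sets, we classify the parameters of the moralised graph that satisfy two closure conditions (Theorem 11). Parameters that bound the component size are fixed-parameter tractable. The other parameters that bound tree-depth give polynomial time for each fixed value, but are W[1]-hard. All remaining parameters are NP-hard at some fixed value. This answers the questions of [19] in the promise setting; it does not classify the constrained problems. We also show that the promise can be neither verified nor dropped in polynomial time, unless P = NP (Section 5).

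**Related work.** Ordyniak and Szeider [22] and Ganian and Korchemna [12] obtain efficient algorithms by restricting the *superstructure*, the union of all candidate arcs. We allow any superstructure. The closest results in spirit are those of Chickering and Meek [7] and Narasimhan and Bilmes [21], whose running times depend on the model that generated the data. They rely on conditional independences and sufficiently large samples, whereas we optimise arbitrary scores exactly. Without a promise, the best decomposable model can be found in time $O(4^n)$ [17].

Our dynamic programming over separators follows the pattern of Arnborg et al. [1]. The way we combine partial solutions is related to autarkies in satisfiability [20] and to iterative pruning for partial optimality in MAP inference [27].

## 2 Preliminaries

**Directed graphs.** We identify a directed acyclic graph (DAG) on a set $N$ of $n$ nodes with its arc set $A$, and write $A_v$ for the parent set of $v$. For $R\subseteq N$, let $\partial R=\bigcup_{v\in R}A_v\setminus R$. A *v-structure* consists of a node and two non-adjacent parents of it; we call the node its *collider*. A DAG without v-structures is *perfect*.

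**Bayesian network structure learning.** An instance $I$ lists, for each node $v$, a family $\mathcal F_v$ of permitted parent sets, including $\emptyset$, and an integer score $f_v(S)$ for each $S\in\mathcal F_v$. Its length in bits is $|I|$. A *network* is a DAG with $A_v\in\mathcal F_v$ for all $v$. It is *optimal* if it maximises $f(A)=\sum_v f_v(A_v)$.

To break ties, number the permitted pairs $(v,S)$ from $1$ to $m$, and give the $i$th pair the score
$$g_v(S)=2^m f_v(S)+2^{i-1}.$$
Different sets of pairs have different total $g$-scores. Hence a unique network $A^*$ maximises $g$. It is also optimal for $f$, since the added terms sum to less than $2^m$.

**Moralised graphs.** The *moralised graph* $M_A$ joins each node to its parents, and joins any two parents of a common node. We write $\mathrm{tw}(A)$, $\tau(A)$ and $\mathrm{td}(A)$ for its tree-width, vertex cover number and tree-depth. The *tree-depth* of a graph is the least number of levels in a rooted forest on its vertices such that every edge joins an ancestor to a descendant. Tree-depth $k$ implies tree-width below $k$ and no path on $2^k$ vertices. Conversely, a graph whose paths have at most $\ell$ vertices has tree-depth at most $\ell$, by depth-first search.

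**Envelopes and scanwidth.** An *envelope* of $A$ is a perfect DAG $D\supseteq A$ on $N$. Its parent sets need not be permitted. Define
$$\mathrm{sw}(A)=\min_D\max_v|D_v|,$$
where $D$ ranges over envelopes. This is a reformulation of the *node scanwidth* used in phylogenetics [5, 16]. Networks of this form also underlie the heuristics of Scanagatta et al. [24]. The underlying graph of $D$ is chordal and contains $M_A$, so $\mathrm{tw}(A)\le\mathrm{sw}(A)$.

**Lemma 1.** *Fix a topological order of $A$. Let $K_v$ be the weakly connected component of $v$ after deleting all nodes before $v$. Then $D_v=\partial K_v$ defines an envelope of $A$.*

*Proof.* All nodes of $\partial K_v$ precede $v$, and $A_v\subseteq\partial K_v$. Let $a,b\in\partial K_v$, with $a$ before $b$. As $b$ has a child in $K_v$, we have $K_v\subseteq K_b$. Thus $a\in\partial K_b$, and $a$ and $b$ are adjacent in $D$. $\square$

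**Lemma 2.** *Let $A$ be a DAG.*

(a) *If $A$ has at most $k$ colliders and at most $d$ parents per node, then $\mathrm{sw}(A)\le d(kd+k+1)$.*

(b) *If each node has at most $a$ ancestors, counting itself, then $\mathrm{sw}(A)\le a(\mathrm{tw}(A)+1)$.*

(c) *If $\mathrm{td}(A)\le k$, then $\mathrm{sw}(A)\le k^{2^k+1}$.*

(d) *We have $\mathrm{sw}(A)\le 2\tau(A)$.*

*Proof.* (a) Consider a set $K=K_v$ of Lemma 1. Call a node of $K$ *initial* if it is a collider or has no parent in $K$. Any other $u\in K$ has its last parent $\pi(u)$ in $K$, and $A_u\subseteq A_{\pi(u)}\cup\{\pi(u)\}$. Hence every node of $\partial K$ is a parent of an initial node, and it suffices to count the initial nodes.

For $s\in K$ with no parent in $K$, let $E_s$ consist of the nodes from which iterating $\pi$ through non-initial nodes leads to $s$, including $s$ itself. These sets are disjoint. By induction along the order, $E_s$ is closed under taking parents in $K$.

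Suppose that $E_s$ contains no parent of a collider. Then it is also closed under taking children. Otherwise, take the first $u\notin E_s$ that has a parent $x\in E_s$. This $u$ is not initial, and $\pi(u)$ is either $x$ or an earlier child of $x$. So $\pi(u)\in E_s$ and hence $u\in E_s$, a contradiction. By connectivity, $E_s=K$.

Thus there is either one such $s$ or at most $kd$ of them, and at most $kd+k+1$ nodes are initial.

(b) Take a rooted tree-decomposition of $M_A$ of minimum width, and add to each bag all ancestors of its nodes. The bags that now contain $u$ are those that met the set formed by $u$ and its descendants. This set is connected, so these bags form a subtree. Let $X_u$ be the highest of them.

Order the nodes by the depth of $X_u$, breaking ties topologically, and let $D_v$ consist of the nodes of $X_v$ that precede $v$. Each parent of $v$ lies in $X_v$ and therefore precedes $v$, so $A\subseteq D$. If $x,y\in D_v$ with $x$ first, then $X_y$ lies on the path from $X_x$ to $X_v$. Hence $x\in D_y$, and $D$ is perfect.

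(c) Nodes have fewer than $k$ parents, and directed paths have fewer than $2^k$ nodes. Apply (b) with $a=k^{2^k}$.

(d) Let $C$ be a minimum vertex cover of $M_A$. Nodes outside $C$ have all their parents in $C$, and nodes in $C$ have at most one parent outside $C$ [19, Lemma 2]. Complete $C$ and its parents to a clique along a topological order, and give every remaining node the parent set $C$. $\square$

**Structure learning with a promise.** An algorithm solves structure learning *under a promise* if it returns an optimal network, within the stated time, on every instance that satisfies the promise. Numerical bounds in the promise are given to the algorithm.

## 3 Complexity Results

### 3.1 Polynomial-time Algorithm

We assemble $A^*$ from its sinks upwards. The obstacle is that a small separator does not tell us which nodes lie below it, and there are exponentially many possibilities. We show that one partial solution per separator is nevertheless enough. It may be wrong on some nodes, but it will be right on the nodes that really lie below the separator.

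For $S\subseteq N$, an *$S$-branch* is a set $R\subseteq N\setminus S$ such that, in $A^*$, all children of nodes of $R$ lie in $R$, and all their parents lie in $R\cup S$. Branches are used only in the analysis.

**Lemma 3.** *Let $D$ be an envelope of $A^*$. There is a rooted forest on $N$ with the following properties, where $R_v$ is the node set of the subtree rooted at $v$.*

(a) *If $v$ is a root, then $D_v=\emptyset$. If $u$ is a forest child of $v$, then $D_u\subseteq D_v\cup\{v\}$.*

(b) *The set $R_v$ is a $D_v$-branch.*

(c) *Among the permitted subsets of $D_v$, the set $A^*_v$ has the highest $g_v$-score.*

*Proof.* Attach each $u$ with $D_u\ne\emptyset$ below its last parent in a topological order of $D$. Since $D$ is perfect, (a) holds.

By induction down the forest, $D_u$ consists of proper forest ancestors of $u$, and $D_u\subseteq R_v\cup D_v$ for all $u\in R_v$. Hence $R_v$ avoids $D_v$, no arc of $D$ leaves $R_v$, and all arcs entering $R_v$ start in $D_v$. As $A^*\subseteq D$, this gives (b).

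In particular, $D_v$ contains no descendant of $v$ in $A^*$. Any permitted subset of $D_v$ can therefore replace $A^*_v$ without creating a cycle, which gives (c). $\square$

A *fragment over $S$* is a pair $(X,B)$, where $X\subseteq N\setminus S$ and $B$ assigns to each $v\in X$ a permitted parent set $B_v\subseteq X\cup S$ without creating a cycle. A set $Y\subseteq X$ is *closed* if $B_v\subseteq Y\cup S$ for all $v\in Y$. Unions of closed sets are closed, and the restriction of a fragment to a closed set is a fragment.

The fragment *holds* an $S$-branch $R$ if $R\subseteq X$ and $B_v=A^*_v$ for all $v\in R$. In that case $R$ is closed.

**Lemma 4.** *Let $(X,B)$ and $(Z,C)$ be fragments over $S$. Suppose that $(X,B)$ holds the $S$-branch $R$ and that $Y\subseteq X$ is closed. Then $W=(R\setminus Y)\cap Z$ satisfies*
$$\sum_{v\in W}g_v(B_v)\ \ge\ \sum_{v\in W}g_v(C_v).$$

*Proof.* Change $A^*$ by giving each $v\in W$ the parent set $C_v$. Partition $N$ into four layers, in this order:
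$$N\setminus R,\qquad R\cap Y,\qquad W,\qquad R\setminus(Y\cup Z).$$
No node has a parent in a later layer:

- Nodes outside $R$ have no parents in $R$, since $R$ is a branch.
- Parents of nodes in $R\cap Y$ lie in $Y\cup S$, and hence in the first two layers.
- Parents of nodes in $W$ lie in $Z\cup S$, and hence in the first three layers.

Within each layer, the arcs come entirely from $A^*$ or entirely from $C$. The new graph is therefore acyclic, and its $g$-score is at most that of $A^*$. Since $B$ agrees with $A^*$ on $W$, the inequality follows. $\square$

This lets us merge fragments without knowing which of their parts are correct.

**Lemma 5.** *Given $q$ fragments over $S$, we can compute a fragment over $S$ that holds every $S$-branch held by any of them. This takes polynomial time, with at most $qn$ minimum cut computations.*

*Proof.* Suppose that two of the fragments, $(X,B)$ and $(Z,C)$, give some common node different parent sets. Their total $g$-scores on $X\cap Z$ then differ. Say that $B$ has the lower one, and define
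$$\omega(v)=\begin{cases}g_v(B_v)-g_v(C_v)&\text{if }v\in X\cap Z,\\ 0&\text{if }v\in X\setminus Z.\end{cases}$$
Let $Y$ be a closed subset of $X$ of maximum total weight $\omega(Y)$ and, subject to that, of maximum size. Finding $Y$ is a maximum-weight closure problem with weights $(n+1)\omega(v)+1$, which one minimum cut solves [23]. Replace $(X,B)$ by its restriction to $Y$.

This removes at least one node, since $\omega(X)<0=\omega(\emptyset)$. It also loses no branch. Indeed, if $(X,B)$ holds $R$, then $Y\cup R$ is closed, and $\omega(R\setminus Y)\ge0$ by Lemma 4. The choice of $Y$ then forces $R\subseteq Y$.

After at most $qn$ such steps, all fragments agree on their common nodes, and we return their union. To see that it is acyclic, follow parents from a node of one fragment. By agreement, this walk stays within that fragment until it ends or reaches $S$, whose nodes have not been assigned parents. Any cycle would thus lie in a single fragment. $\square$

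Now let $\mathcal S$ be a family of subsets of $N$ with $\emptyset\in\mathcal S$. We compute a fragment $T_j(S)$ over each $S\in\mathcal S$, for $j=0,\dots,n$. The fragments $T_0(S)$ are empty. For $j\ge1$, we obtain $T_j(S)$ as follows.

**Step 1.** For each $v\notin S$, take the fragments $T_{j-1}(S')$ with $S'\in\mathcal S$ and $S'\subseteq S\cup\{v\}$. Remove the nodes of $S\cup\{v\}$ from their domains, leaving the other parent sets unchanged. This gives fragments over $S\cup\{v\}$. Merge them by Lemma 5.

**Step 2.** Add $v$ to the merged fragment, with the permitted subset of $S$ of highest $g_v$-score as its parent set. The result is a fragment over $S$.

**Step 3.** Merge the fragments obtained for all $v\notin S$ by Lemma 5, and call the result $T_j(S)$.

The output is $T_n(\emptyset)$, with the empty parent set given to any node outside its domain.

**Theorem 6.** *Given $I$ and $\mathcal S$, the algorithm returns a network in time polynomial in $|I|+|\mathcal S|$, using $O(n^3|\mathcal S|^2)$ minimum cuts. If $A^*$ has an envelope whose parent sets all belong to $\mathcal S$, then the output is $A^*$.*

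*Proof.* Each of the $n|\mathcal S|$ entries requires $O(n^2|\mathcal S|)$ cuts by Lemma 5, and all weights have polynomial bit length.

Let $D$ be such an envelope, and take the forest of Lemma 3. We prove by induction on $j$ that $T_j(D_v)$ holds $R_v$ whenever $|R_v|\le j$. For $j=0$ there is nothing to prove.

Let $S=D_v$, and let $u$ be a forest child of $v$. By induction, $T_{j-1}(D_u)$ holds $R_u$. By Lemma 3(a), this fragment is used in Step 1 for $v$. Since $R_u$ avoids $S\cup\{v\}$, it is an $(S\cup\{v\})$-branch, and it is still held after the removal and the merge. By Lemma 3(c), Step 2 gives $v$ the parent set $A^*_v$. The resulting fragment therefore holds $R_v$, and Step 3 preserves this.

Finally, the sets $R_v$ of the roots partition $N$, and $T_n(\emptyset)$ holds all of them. $\square$

**Corollary 7.** *Structure learning can be solved*

(a) *in time $|I|^{O(1)}$, under the promise that every optimal network is perfect;*

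(b) *in time $n^{O(w)}|I|^{O(1)}$, under the promise that every optimal network has $\mathrm{sw}(A)\le w$;*

(c) *in time $n^{O(kd^2)}|I|^{O(1)}$, under the promise that every optimal network has at most $k$ colliders and at most $d$ parents per node;*

(d) *in polynomial time for each fixed $k$, under the promise that every optimal network has $\mathrm{td}(A)\le k$.*

*Proof.* For (a), the network $A^*$ is its own envelope, so take $\mathcal S=\bigcup_v\mathcal F_v$. For (b), take all sets of at most $w$ nodes. Parts (c) and (d) follow from these and Lemma 2. $\square$

### 3.2 Lower Bounds

The next two reductions produce an instance and a threshold $\theta$. In the positive case, the promise holds and the optimal score is $\theta$. In the negative case, all networks score less. An algorithm for the promise problem thus decides the original problem: run it up to its time bound and check its output.

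Let $G\boxtimes K_t$ be the graph obtained from $G$ by replacing each vertex with a clique of size $t$, and each edge with all edges between the two cliques.

**Theorem 8.** *Structure learning with parent sets of size at most 2 is NP-hard under the promise that, for every optimal network $A$, the graph $M_A$ has tree-width at most 2 and is a subgraph of $P\boxtimes K_{10}$ for some path $P$.*

*Proof.* We encode a path with forbidden pairs, as in Gabow et al. [11]. Satisfiability is NP-hard when every clause has exactly three literals and every literal occurs exactly twice [4]. Given such a formula, create a gadget for each variable and each clause, and number the gadgets $1,\dots,r$.

For each of the $q$ literal occurrences, create two *partner* nodes, one in its clause gadget and one in its variable gadget. A clause gadget has three *routes* of one node each. A variable gadget has two routes of two nodes each, one for each of its literals. We read a chosen variable route as the false literal, and a chosen clause route as a satisfying literal. The formula is then satisfiable exactly when we can choose one route per gadget without choosing two partners. Every choice of routes contains the same number $e\le q$ of nodes.

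Add nodes $s_0,\dots,s_r$ and $t_1,\dots,t_r$, and let $L=4q+1$. Empty parent sets score $0$. The other permitted sets are listed below, where $u$ is a route node of gadget $i$ whose partner $u'$ is in gadget $j$.

| Node | Parent set | Score |
|---|---|---|
| $s_i$, $i\ge1$ | the last node of any one route of gadget $i$ | $L$ |
| $t_r$ | $\{s_r\}$ | $L$ |
| $t_i$, $i<r$ | $\{t_{i+1}\}$ | $L$ |
| $u$ | its predecessor on its route, or $s_{i-1}$ if it is first | $L$ |
| $u$ | $\{t_i\}$ | $L+1$ |
| $u$ | $\{u',t_j\}$ | $L+2$ |

Let $\theta=(n-1)L+3q-e$, and consider a network of score at least $\theta$. The bonuses above $L$ total at most $4q<L$, so every node except $s_0$ has a parent. All the $t_i$ then descend from $s_r$. Consequently, the ancestors of $s_r$ form a path from $s_0$ through one route of each gadget.

A pair of partners with zero, one or two nodes on this path earns a bonus of at most $3$, $2$ or $0$, respectively. The total bonus is thus at most $3q-e-b$, where $b$ counts the pairs with both nodes on the path. Hence $b=0$, the formula is satisfiable, and the score is exactly $\theta$.

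Moreover, every pair attains its bound. It therefore consists of an *anchor* $u$ in some gadget $i$, which lies on the path or has parent set $\{t_i\}$, and a *follower* with parent set $\{u,t_i\}$. Conversely, a satisfying assignment gives a network of this form, with score $\theta$.

It remains to check the promise for such networks. Let block $i$ contain $s_i$, $t_i$, the anchors in gadget $i$ and their followers, and let block $0$ be $\{s_0\}$. Blocks have at most 10 nodes, and each edge of $M_A$ lies within a block or joins consecutive blocks.

For the tree-width, delete the followers, each of which has just two neighbours, adjacent to each other. Then delete the anchors off the path, which have become leaves. What remains is two paths joined by non-crossing edges. This graph has tree-width at most 2, and restoring the deleted nodes preserves the bound. $\square$

The next result shows that the exponents in Corollary 7(b)–(d) must grow with the parameter, unless FPT = W[1]. It is the counterpart of [19, Theorem 6], with acyclicity doing the work of the vertex cover constraint.

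**Theorem 9.** *Structure learning with parent sets of size at most 2 is W[1]-hard in the parameter $k$, under the promise that every optimal network has vertex cover number at most $k$ and at most $k$ colliders.*

*Proof.* Given a graph $(V,E)$ with $\ell\ge2$ non-empty colour classes, it is W[1]-hard in $\ell$ to decide whether some clique meets every class [10]. Let $r=\binom{\ell}{2}$ and $L=|V|+1$. The nodes are $V$, a node $c_i$ for each of the $r$ pairs of classes, and nodes $z_1,\dots,z_r$.

Empty parent sets score $0$. The node $c_i$ scores $L$ with the two ends of any edge between its two classes. The node $z_1$ scores $L$ with $\{c_1\}$, and for $i>1$ the node $z_i$ scores $L$ with $\{z_{i-1},c_i\}$. Each $v\in V$ scores $1$ with $\{z_r\}$. No other sets are permitted.

Let $\theta=2rL+|V|-\ell$. In a network of score at least $\theta$, all $c_i$ and $z_i$ have parents. The parents of the $c_i$ are then ancestors of $z_r$, so they score $0$. They meet every class, and there can be at most $\ell$ of them. Hence they form the required clique, and the score is $\theta$. Conversely, such a clique gives score $\theta$.

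In a network of score $\theta$, the clique together with the $c_i$ and $z_i$ covers $M_A$ and includes all colliders. The promise thus holds with $k=\ell+2r=\ell^2$. $\square$

## 4 Classification of Graph Parameters

We need one more algorithm, for the most restrictive parameters.

**Lemma 10.** *With parent sets of size at most $d$, structure learning can be solved in time $(2cd)^c|I|^{O(1)}$ under the promise that all components of every optimal network have at most $c$ nodes.*

*Proof.* For $X\subseteq N$, let $B^X$ be the choice of permitted parent sets for the nodes of $X$ that has the highest $g$-score among those with no cycle inside $X$. Parents outside $X$ are unrestricted. Dynamic programming over subsets [25] computes $B^X$ in time $2^{|X|}|I|^{O(1)}$.

The restriction of $A^*$ to $X$ is one of the candidates. Hence $B^X$ agrees with $A^*$ whenever substituting it into $A^*$ creates no cycle. In particular, this holds if $B^X$ uses no parent outside $X$. We then call $X$ *settled*.

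Now suppose that $X$ lies in a component $K$ of $A^*$ and that $B^X$ uses no parent in $K\setminus X$. The layers $N\setminus K$, $X$, $K\setminus X$ show that the substitution is again acyclic. Thus $B^X$ agrees with $A^*$, all its parents lie in $K$, and $X$ is settled.

To determine $A^*_v$, start with $X=\{v\}$. While $X$ is unsettled and $|X|<c$, branch on adding one of the at most $cd$ parents that $B^X$ uses outside $X$. By the previous paragraph, some sequence of choices stays in the component of $v$ and reaches a settled set. Any settled set found reveals $A^*_v$. $\square$

Call a computable graph parameter $p$, with values in $\mathbb N$, *admissible* if

1. $p(H)\le p(G)$ whenever $H$ is a subgraph of $G$, and
2. $p(G\boxtimes K_2)\le\gamma(p(G))$ for all $G$, for some computable non-decreasing function $\gamma$.

The second condition says that a bounded parameter stays bounded when every variable is split into two, for instance when four-valued variables are recoded as pairs of bits. Tree-width, path-width, bandwidth, maximum degree, tree-depth and largest component size are admissible. Vertex cover number is not, but Lemma 2(d), Corollary 7(b) and Theorem 9 show that it behaves as in case (b) below.

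**Theorem 11.** *Let $p$ be admissible, and fix a maximum parent set size $d\ge2$. Consider structure learning under the promise that every optimal network has $p(M_A)\le k$.*

(a) *If $p$ is unbounded on paths and unbounded on stars, the problem is fixed-parameter tractable in $k$.*

(b) *If $p$ is unbounded on paths and bounded on stars, the problem is solvable in polynomial time for each fixed $k$, and is W[1]-hard in $k$.*

(c) *If $p$ is bounded on paths, the problem is NP-hard for some fixed $k$.*

*Proof.* Suppose that $p$ is unbounded on paths. From $k$ we can compute a path that $M_A$ cannot contain. This bounds $\mathrm{td}(A)$, and Corollary 7(d) applies. If $p$ is also unbounded on stars, we can bound the degree of $M_A$ in the same way. The two bounds limit the component size, and Lemma 10 gives (a).

For hardness, iterating the second condition bounds $p(G\boxtimes K_t)$ by a computable function of $t$ and $p(G)$. A graph with a vertex cover of size $t\ge1$ is a subgraph of $G\boxtimes K_t$ for some star $G$, so Theorem 9 completes (b). If $p$ is bounded on paths, then it is bounded on the subgraphs of all graphs $P\boxtimes K_{10}$, and Theorem 8 gives (c). $\square$

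Thus, unless P = NP, an admissible parameter gives polynomial-time learning at every fixed value exactly when bounding it bounds the tree-depth.

## 5 The Role of the Promise

Our main algorithm finds the optimum without certifying it. This is unavoidable.

**Proposition 12.** *It is NP-hard to distinguish instances in which a given star is the unique optimal network from instances in which it is not optimal and no optimal network is perfect.*

*Proof.* Take the instance of Theorem 8, on node set $N$, and add a node $z$. Let every $v\in N$ score $M=L+3$ with $\{z\}$, and let $z$ score $nM-\theta+\frac12$ with $N$ and $0$ with $\emptyset$. Doubling all scores makes them integers.

If $z$ has no parents, the unique best network is the star centred at $z$, with score $nM$. Otherwise no node can use $z$ as a parent. The best score is then $nM+\frac12$ if the formula is satisfiable, and at most $nM-\frac12$ if it is not. In the former case $z$ is a collider, since $s_0$ and $t_1$ are never adjacent. $\square$

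One might still hope for a guarantee on all instances: return the best perfect network, or else any network that is at least as good. This is also hard.

**Theorem 13.** *It is NP-hard to find a network whose score is at least that of every perfect network, even with parent sets of size at most 6.*

*Proof.* We apply two known polynomial-time reductions to the same formula.

- For some constant $\varepsilon>0$, we obtain a graph $G=(V,E)$ of maximum degree 3 and an integer $k\ge1$. If the formula is satisfiable, $G$ has a vertex cover of size at most $k$. Otherwise every vertex cover has size at least $(1+\varepsilon)k$ [3].
- For any constant $K$, we obtain a family $\mathcal P$ of subsets of a set $U$ and an integer $s\ge1$. If the formula is satisfiable, at most $s$ sets cover $U$. Otherwise at least $Ks$ sets are needed [2].

Discard isolated vertices of $G$, fix an integer $K>3/\varepsilon$, and put
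$$Z=Ks,\qquad b=2|E||U|Z,\qquad t=b+k(Z+3s).$$
We describe costs, which are negated scores. A *source* is a node with no parents.

To let a node $q$ *collect* a list $a_1,\dots,a_r$, we add a chain of new nodes $y_1,\dots,y_r$. At cost $0$, the node $y_1$ may take $\{a_1\}$, each later $y_i$ may take $\{y_{i-1},a_i\}$, and $q$ may take $\{y_r\}$. Each $y_i$ may instead take $\{q\}$ at cost $0$, or be a source at cost $t+1$. In a network of cost at most $t$, if $q$ takes $\{y_r\}$, then all the $a_i$ are ancestors of $q$.

For each $v\in V$, create a node $z_v$. For each edge at $v$, create a *port* of $v$, consisting of a copy of $U$, a copy of $\mathcal P$, and a *switch* $h$. Let $h'$ be the switch at the other end of the edge. The permitted choices are as follows.

| Node | Cost as a source | Choices of cost 0 |
|---|---|---|
| set $P$ | $1$ | $\{z_v\}$ |
| element $x$ | $Z$ | $\{h,P\}$, for any $P\ni x$ in its port |
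| switch $h$ | $\lvert U\rvert Z$ | collect $h'$, then the elements of its port |
| $z_v$ | $Z$ | collect the elements of all ports of $v$, port by port |

Elements are listed in the same order in both of their chains.

*Unsatisfiable formulas.* Suppose that a network costs at most $t$. In each port, either the switch is a source, or all elements are its ancestors and hence sources. This accounts for a cost of $b$. The two switches of an edge cannot be ancestors of each other, so at least one is a source.

Suppose that a port of $v$ has a source switch. If $z_v$ or an element of this port is a source, then $v$ incurs an additional cost $Z$. Otherwise the set nodes used by these elements are ancestors of $z_v$, so they are sources. They cover $U$, and again cost at least $Z$.

The vertices with additional cost at least $Z$ thus form a vertex cover. The total cost is at least $b+(1+\varepsilon)kZ>t$, a contradiction.

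*Satisfiable formulas.* Take a vertex cover $C$ of size at most $k$. For $v\in C$, let the sources be $z_v$, the switches of $v$, and a cover of at most $s$ sets in each port. The elements use these sets, the other sets take $\{z_v\}$, and each chain node takes its collector. For $v\notin C$, let the elements be sources, let $z_v$ and the switches collect their lists, and let the sets take $\{z_v\}$. This gives a network $A$ of cost at most $t$.

We order $A$ topologically, one component at a time, so that every prefix has at most six nodes with children outside it. Lemma 1 then gives $\mathrm{sw}(A)\le6$.

For $v\in C$, the component of $z_v$ is a star, and we list its centre first. The remaining nodes of a port of $v$ are listed as follows: the switch, each chosen set followed by its children, and the chain of the switch. These nodes form a component by themselves unless the other end of the edge lies outside $C$.

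For $v\notin C$, first list the at most three opposite ports in this way. Then, for each port of $v$, list the first node of its switch's chain, each element followed by its two chain children, and the switch. Finish with $z_v$ and the set nodes. At any point, the listed nodes with unlisted children are among three switches, one further node, and the current nodes of two chains. This proves the bound.

Finally, permit every parent set of size at most 6, at the cost of its cheapest originally permitted subset. This does not change the minimum cost, and an envelope of $A$ with at most six parents per node is now a perfect network of cost at most $t$. Hence a network that is as good as every perfect network costs at most $t$ exactly when the formula is satisfiable. $\square$

## 6 Discussion

Finding the best decomposable model is NP-hard, and so is matching its score with an arbitrary network. Yet when the optimal networks are themselves decomposable, minimum cuts suffice to find one. Among admissible undirected parameters, tractability in this sense extends as far as tree-depth, which generalises vertex cover number, and no further. Node scanwidth reaches beyond that boundary by taking the directions of the arcs into account.

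Several questions remain. Our promises concern all optimal networks, or at least the one selected by tie-breaking. We do not know whether it suffices that *some* optimal network is perfect, as Lemma 5 needs a strict comparison between disagreeing fragments. We have also not classified directed parameters. Our lower bounds, like those of [19], use general local scores, and particular scores such as BIC may allow more. Finally, we have not evaluated the algorithm experimentally. It returns a network on every instance, so it could be tested as a source of initial solutions for integer programming methods.
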